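# Complex AutoGFI: One Fiducial Distribution for All Regular Analytic Functionals in High-Dimensional Models with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** AutoGFI generates fiducial samples in additive noise models by perturbing the responses, refitting and debiasing. It is meant for high-dimensional problems, but its theory keeps the dimension fixed. We show that no real-valued debiasing can close this gap in general. In a simple nonlinear regression with $p$ parameters, $n$ observations and $p^2/n\to\infty$, no data-dependent distribution on the real parameter space is root-$n$ accurate for two given averages and also valid for the coordinates. The obstruction disappears when the perturbation is multiplied by $\sqrt{-1}$. We assume Gaussian errors of known variance, an analytic mean function that is nearly linear on a convex set containing the error of the linearized problem, and a preliminary fit that locates this set. A single distribution on the complexified parameter space then gives asymptotically exact intervals for every analytic functional whose gradient has bounded relative variation on that set. The departure from linearity may be a small constant. If it and the gradient variation tend to zero, the intervals attain the Cramér–Rao length. For regression with a known increasing analytic link, bounded indices and an arbitrary deterministic design, the assumptions hold once the largest leverage is at most $c/\log n$. This threshold is optimal up to the constant.

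## 1 Introduction

Fisher (1930, 1935) wanted a distribution for the whole parameter, obtained without a prior, from which inference about any function of the parameter follows by marginalization. In several dimensions this program runs into trouble. Stein (1959) showed that the fiducial distribution of a normal mean vector, although exact for every linear contrast, can almost always miss the squared length of the vector. Balch, Martin and Ferson (2019) describe a related defect of data-dependent probability distributions in general.

Generalized fiducial inference (Hannig et al., 2016) recovers Fisher's aim asymptotically in regular models of fixed dimension. Du, Hannig, Lee, Su and Zhang (2024) made it easy to use in additive noise models. Their AutoGFI algorithm perturbs the responses with a fresh copy of the noise, refits, and applies a debiasing map. Their examples have hundreds or thousands of parameters, while their theorems concern a fixed number. This leaves a basic question. Can one set of debiased samples be calibrated for all regular functionals when the dimension is large?

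We show that this is impossible in general for real samples, and possible for complex ones. The method, *complex AutoGFI*, solves the least squares normal equations with responses $Y+\mathrm iU^*$, where $U^*$ is a copy of the noise. For Gaussian errors and analytic models that satisfy the local conditions of Assumption 1, it has the following properties.

- *Linearization.* In finite samples, each analytic functional of the draw behaves as in a linear model, up to a sub-Gaussian remainder with no dimension factor (Theorem 2).
- *Exact coverage at constant nonlinearity.* A variance correction read from the same draws gives asymptotically exact intervals even when that remainder does not vanish (Theorem 3).
- *Unknown variance.* When the remainder vanishes and $p/n$ is below a constant, a fiducial equation handles an unknown noise level (Theorem 4).
- *Optimal range.* In nonlinear regression with a balanced design, the method works for $p\le cn/\log n$ (Corollary 5). In one such model, every real distribution fails when $p\gg\sqrt n$, and every method fails when $p\ge Cn/\log n$ (Theorem 6).

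Imaginary noise is a classical device for unbiased estimation of an explicit entire function of a normal mean; see Kolmogorov (1950), Stefanski (1989), and Stefanski, Novick and Devanarayan (2005). It underlies simulation-extrapolation, and our variance correction is a quantile version of that of Stefanski and Cook (1995). Here the function is a nonconvex estimator, defined only implicitly and locally, and the dimension grows. Our main observation is that this estimator is a martingale when the noise is a complex Brownian motion. That one fact yields its existence, its localization and its lack of bias, with no sample splitting, leave-one-out analysis or random design.

The barrier at $p^2\asymp n$ for plug-in inference goes back to Portnoy (1988). For i.i.d. estimating equations, Lin et al. (2024) reach $p^{3/2}\ll n$ with the jackknife. Iterated bias reduction reaches $p\le n^{\alpha}$, $\alpha<1$, for sufficiently smooth functionals (Koltchinskii and Zhilova, 2021; Koltchinskii, 2022). Chang and Kuchibhotla (2026) come within logarithmic factors of $n$ for certain functionals of an i.i.d. mean. These methods correct one functional at a time. Exact results in proportional dimension, such as Sur and Candès (2019), rely on Gaussian designs. Normal approximations for low-rank tensors (Xia, Zhang and Zhou, 2022; Ma and Xia, 2024) require a diverging signal-to-noise ratio. Several of these papers allow non-Gaussian errors or finite smoothness, which we do not.

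Section 2 reviews AutoGFI and Section 3 introduces the complex version. Section 4 states the general theory. Sections 5 and 6 treat nonlinear regression and tensor regression, and Section 7 concludes. All proofs are in the appendix.

## 2 Background on AutoGFI

The data generating equation is
$$
Y=G(\theta_0)+U,\qquad U\sim N(0,\sigma^2I_n),\qquad \theta_0\in\mathbb R^p. \tag{1}
$$
Covariates are fixed and absorbed into $G$. An AutoGFI draw minimizes $|Y-U^*-G(\theta)|^2$ plus a penalty, where $U^*$ is an independent copy of $U$. A Newton-type step then corrects for the penalty, and draws with an unusually large loss are discarded.

The nonlinearity of the problem causes a second bias, which this step leaves in place. In Stein's example, $G(\theta)=\theta$ and $\psi(\theta)=\theta^\top\theta$. The plug-in estimate $\psi(Y)$ has bias $p\sigma^2$, and the draw $\psi(Y-U^*)$ has bias $2p\sigma^2$. In contrast,
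$$
\psi(Y+\mathrm iU^*)=|Y|^2-|U^*|^2+2\mathrm i\,Y^\top U^* \tag{2}
$$
has an unbiased real part. Its imaginary part reproduces the first-order sampling error.

## 3 Complex AutoGFI

Throughout, $|\cdot|$ is the Euclidean norm on a complex space and $\|\cdot\|$ is the operator norm. The symbol $\top$ denotes transposition *without* conjugation, and $\mathsf H$ denotes the conjugate transpose. Extend $G$ holomorphically and put
$$
S(\theta,y)=\nabla G(\theta)^\top\{G(\theta)-y\}.
$$

> **Algorithm 1 (complex AutoGFI).**
> 1. Run a fitting routine once. Choose a compact convex search set $\mathcal S\subset\mathbb C^p$ around its output $\hat\theta$.
> 2. Generate an independent copy $U^*$ of $U$.
> 3. Starting from $\hat\theta$, iterate $\theta\leftarrow\Pi_{\mathcal S}\{\theta-\gamma S(\theta,Y+\mathrm iU^*)\}$, where $\Pi_{\mathcal S}$ is Euclidean projection and $\gamma$ is a step size.
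> 4. Return the limit $\theta^*$, or $\hat\theta$ if there is none. Repeat Steps 2–4 for further draws.

The routine in Step 1 may be penalized, tuned or randomized, since it serves only to locate $\mathcal S$. We write $P^*$ for probability over $U^*$ with $Y$ and $\mathcal S$ fixed.

The draws do not depend on the quantity of interest. For an analytic functional $\psi$, its real fiducial sample is
$$
\psi^*=\operatorname{Re}\psi(\theta^*)+\operatorname{Im}\psi(\theta^*),
$$
and percentiles of $\psi^*$ give intervals as usual.

We also use a variance-corrected interval. Let $\hat m$ be the $P^*$-median of $\operatorname{Re}\psi(\theta^*)$. Let $q_R$ and $q_I$ be the $P^*$-interquartile ranges of the real and imaginary parts of $\psi(\theta^*)$. The interval is
$$
\hat m\pm\Phi^{-1}(1-\alpha/2)\,\hat s,\qquad \hat s^2=\frac{(q_I^2-q_R^2)_+}{\{2\Phi^{-1}(3/4)\}^2}. \tag{3}
$$
In (2) with $p$ large, $\hat s^2\approx4\sigma^2|Y|^2-2p\sigma^4$, which is the unbiased estimator of $\operatorname{Var}|Y|^2$.

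When $\sigma$ is unknown, draw $Z^*\sim N(0,I_n)$. Let $\theta^*(t)$ be the output for the responses $Y+\mathrm itZ^*$, and let $r(t)=Y+\mathrm itZ^*-G(\theta^*(t))$. Put $\hat\sigma=|r(0)|/\sqrt n$, solve
$$
\operatorname{Re}\{r(t)^\top r(t)\}=0,\qquad \hat\sigma/2\le t\le2\hat\sigma, \tag{4}
$$
and return $\theta^*(\sigma^*)$, where $\sigma^*$ is the solution. In a full-rank linear model, with the constraints on $\theta$ and $t$ removed, this gives $\sigma^{*2}=\mathrm{RSS}/\chi^2_{n-p}$ and Student's distribution for every linear functional. These are Fisher's solutions.

## 4 Theoretical Results

To allow for factorized models, let $\Gamma$ be a group of invertible linear maps of $\mathbb C^p$ that leave $G$ unchanged. In an identifiable model it is trivial. Write $J=\nabla G(\theta_0)$, and let $J^+$ be its pseudoinverse. Let $Z=Z_1+\mathrm iZ_2$ with independent $Z_1,Z_2\sim N(0,I_p)$.

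**Assumption 1.** There are numbers $K\ge1$ and $\eta,\delta\in(0,1/4)$, an open convex set $\mathcal K\ni0$, and a compact convex set $\mathcal D\supset\theta_0+\mathcal K$ in $\mathbb C^p$. Both sets are invariant under conjugation, and the following hold.

(a) $G$ is holomorphic near $\mathcal D$ and real at real points. The nonzero singular values of $J$ lie in $[1/K,K]$, and $\operatorname{rank}\nabla G\le\operatorname{rank}J$ on $\mathcal D$.

(b) With $\nu(w)=\sup_{\theta\in\mathcal D}\|\sum_jw_j\nabla^2G_j(\theta)\|$, every $\theta\in\mathcal D$ satisfies
$$
\|\nabla G(\theta)-J\|\le\eta,\qquad \nu\{G(\theta)-G(\theta_0)\}\le\eta .
$$

(c) $P\{\nu(U)\ge\eta\}\le\delta$ and $P(4K\sigma Z\notin\mathcal K)\le\delta$.

(d) With probability at least $1-\delta$, the search set satisfies $\mathcal S\subset\mathcal D$, the inequality $|J(\theta-\theta')|\ge|\theta-\theta'|/K$ holds on $\mathcal S$, and every point of $\theta_0+\mathcal K$ has a $\Gamma$-image in $\mathcal S$.

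Parts (a)–(c) say that the model is nearly linear on some convex set that contains an inflated error of the *linearized* problem. Nothing is assumed about where the nonlinear solution lies. The shape of the set is free, and $p=n$ is allowed. When $\Gamma$ is trivial and $J$ is injective, (d) only asks that $\theta_0+\mathcal K\subset\mathcal S\subset\mathcal D$.

A *functional* is a $\Gamma$-invariant function $\psi$ that is holomorphic on $\theta_0+\mathcal K$, real at real points, and has $a=(J^+)^\top\nabla\psi(\theta_0)\ne0$. Define
$$
s_0=\sigma|a|,\qquad \omega=\sup_{\theta\in\theta_0+\mathcal K}\frac{|\nabla\psi(\theta)-\nabla\psi(\theta_0)|}{|a|}.
$$
Thus $s_0$ is the Cramér–Rao standard error, and $\omega$ is the relative variation of the gradient. The step size is any fixed $\gamma\in(0,1/(8K^6)]$.

**Theorem 2.** There are constants $\eta_0,C>0$, depending only on $K$, such that the following hold under Assumption 1 with $\eta\le\eta_0$.

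(a) Take any $N$ functionals and any $t>0$. With probability at least $1-9\delta-4Ne^{-t^2}$, the iteration converges geometrically, $S(\theta^*,Y+\mathrm iU^*)=0$, and each of the functionals satisfies
$$
\bigl|\psi(\theta^*)-\psi(\theta_0)-a^\top(U+\mathrm iU^*)\bigr|\le Ct(\eta+\omega)s_0 . \tag{5}
$$

(b) Suppose $\varepsilon=\eta+\omega\le1/2$, and put $\Delta=C\{\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt\delta\}$. With probability at least $1-\Delta$,
$$
\sup_x\bigl|P^*\{\psi^*\le\psi(\theta_0)+a^\top U+s_0x\}-\Phi(x)\bigr|\le\Delta .
$$
Consequently, $P^*\{\psi^*\le\psi(\theta_0)\}$ is within Kolmogorov distance $2\Delta$ of the uniform law.

When $\eta,\omega,\delta\to0$, percentile intervals therefore have exact limiting coverage and the Cramér–Rao length. A deterministic Taylor bound would put a factor $\sqrt p$ on the right side of (5), and that factor is the source of the usual barrier.

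The next theorem does not require $\eta$ or $\omega$ to vanish. The remainder in (5) may then be as large as the standard error.

**Theorem 3.** Consider a sequence of problems satisfying Assumption 1 with fixed $K$, with $\eta\le\eta_0$ and $\delta\to0$. For any sequence of functionals with bounded $\omega$,
$$
\frac{\hat m-\psi(\theta_0)}{\hat s}\ \xrightarrow{\ \mathcal D\ }\ N(0,1),\qquad P(s_0/2\le\hat s\le C's_0)\to1,
$$
where $C'$ depends only on $K$ and the bound on $\omega$. Hence (3) has limiting coverage $1-\alpha$. The equal-tailed percentile intervals of $\psi^*$ have asymptotic coverage at least their nominal level.

**Theorem 4.** There is $c=c(K)>0$ with the following property. Suppose that Assumption 1 holds with fixed $K$, that $n\to\infty$ and $p\le cn$, and that $\eta,\omega,\delta\to0$. Then (4) has a unique solution with probability tending to one, $\sigma^*/\sigma=1+O_P(n^{-1/2})$, and
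$$
\psi\{\theta^*(\sigma^*)\}=\psi(\theta_0)+a^\top(U+\mathrm i\sigma Z^*)+o_P(s_0).
$$
The resulting percentile intervals have exact limiting coverage and the Cramér–Rao length.

*Remark 1.* The set $\mathcal K$ is used only in the analysis. It can be shrunk separately for each functional to reduce $\omega$, as long as Assumption 1 still holds for the smaller set. The draws stay the same.

## 5 Nonlinear Regression with a Deterministic Design

### 5.1 Problem Definition

Let
$$
Y_j=g(x_j^\top\theta_0)+U_j,\qquad \max_j|x_j^\top\theta_0|\le b .
$$
Here $b$ and $\sigma$ are fixed and known. The known link $g$ is real analytic near $[-b,b]$, with $g'>0$ there. The design $X$ is any matrix of full column rank, and we reparametrize so that $X^\top X=I$. The largest leverage is then $\ell=\max_j|x_j|^2$, which equals $p/n$ for a balanced design.

Fix $L,\epsilon_0>0$. Call $\psi$ *regular* if it is holomorphic on $\{\theta:\|X(\theta-\theta_0)\|_\infty<\epsilon_0\}$, is real at real points, and satisfies $|\nabla\psi|\le L|\nabla\psi(\theta_0)|\ne0$ on this set.

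For suitable $L$ and $\epsilon_0$, all nonzero linear functionals are regular. If the model has an intercept, so is $n^{-1}\sum_j\phi(x_j^\top\theta)$ for a fixed analytic $\phi$ with $\phi'>0$ on $[-b,b]$. Its gradient has norm $O(n^{-1/2})$ on the set, and at $\theta_0$ the component along the intercept is of exactly that order.

### 5.2 Complex AutoGFI for Nonlinear Regression

Imaginary noise also provides the preliminary fit. Choose a closed rectangle $\mathcal R\subset\mathbb C$, with $[-b,b]$ in its interior, near which $g$ is holomorphic and $\operatorname{Re}g'\ge c_g>0$. Draw a separate noise copy $U^\circ$. Run the projected iteration for
$$
X^\top\{g(X\theta)-Y-\mathrm iU^\circ\}=0\quad\text{on}\quad\{\theta:x_j^\top\theta\in\mathcal R\text{ for all }j\} \tag{6}
$$
with a small fixed step size, and let $\hat\theta$ be the real part of the limit. With $\epsilon=C_1\sqrt{\ell\log n}$ for a large constant $C_1$, take $\mathcal S=\{\theta:\|X(\theta-\hat\theta)\|_\infty\le2\epsilon\}$.

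**Corollary 5.** There is $c>0$, depending only on $g,b,\sigma,\epsilon_0$, such that the following hold as $n\to\infty$, along any sequence of designs, parameters and regular functionals.

(a) If $\ell\log n\le c$, the conclusions of Theorem 3 hold and $\psi^*-\psi(\theta_0)=O_P(s_0)$.

(b) If $\ell\log n\to0$, the percentile intervals of $\psi^*$ have exact limiting coverage and the Cramér–Rao length.

### 5.3 Optimality

Consider the one-way layout
$$
Y_{jl}=e^{\beta_j}+U_{jl},\qquad j\le p,\quad l\le k,\quad \sigma=1,\quad\beta\in[-1,1]^p, \tag{7}
$$
for which $n=pk$ and $\ell=1/k$. The coordinates $\beta_j$ are regular functionals. So are
$$
\psi_1(\beta)=p^{-1}\sum_j\beta_j,\qquad \psi_2(\beta)=p^{-1}\sum_je^{\beta_j},
$$
and both have $s_0\asymp n^{-1/2}$.

**Theorem 6.** Let $p\to\infty$ in (7).

(a) Suppose $p^2/n\to\infty$. Let $\tilde\beta$ be a draw from any data-dependent probability distribution on $\mathbb R^p$. Assume that, when $\beta=0$, $\psi_r(\tilde\beta)-\psi_r(0)=O_P(n^{-1/2})$ for $r=1,2$. Then there are indices $j=j_n$ such that, at $\beta=k^{-1/2}e_j$, the equal-tailed interval for $\beta_j$ has coverage tending to zero at every fixed level.

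(b) There is an absolute constant $c_0>0$ with the following property. Suppose $k\le c_0\log p$, and let an interval cover $\psi_1$ with probability at least $1-\alpha>1/2$ for every $\beta$. Then, for some $\beta$, its length exceeds $n^{-1/4}$ with probability at least $1-2\alpha-o(1)$.

Part (a) applies to every Bayesian posterior, bootstrap distribution and generalized fiducial distribution on $\mathbb R^p$, and to AutoGFI with any real debiasing map. By Corollary 5, complex AutoGFI is root-$n$ accurate for both averages and valid for all coordinates whenever $p\log n\le cn$. By part (b), no method extends this range by more than a constant factor.

## 6 Tensor Regression

### 6.1 Problem Definition

The first application of Du et al. (2024) is the model of Zhou, Li and Zhu (2013),
$$
Y_j=\langle X_j,B(\theta_0)\rangle+U_j,\qquad B(\theta)=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)} .
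$$
The parameter $\theta$ collects the factors $\beta_d^{(r)}\in\mathbb R^{p_d}$, and $p=R\sum_dp_d\to\infty$. We take $D\ge3$ and the true rank $R$ to be fixed and known. Each true $p_d\times R$ factor matrix has $R$ singular values in $[1/\kappa,\kappa]$, with $\kappa$ fixed.

The design is assumed to satisfy
$$
\tfrac12|T|^2\le n^{-1}\sum_j\langle X_j,T\rangle^2\le2|T|^2 \tag{8}
$$
for all real tensors $T$ of multilinear rank at most $(2R,\dots,2R)$. Gaussian designs do so with high probability once $n\ge Cp$ (Rauhut, Schneider and Stojanac, 2017).

### 6.2 Complex AutoGFI for Tensor Regression

Divide the model equation by $\sqrt n$, and let $\epsilon\ge\sigma\sqrt{p/n}$. We assume a warm start: with probability tending to one, $|\hat\theta-\theta_0|\le\epsilon$ after relabelling components and making sign changes that preserve $B(\hat\theta)$. We do not study the cost of computing it. For a large constant $C_2$, let
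$$
\mathcal S=\bigl\{\theta:|\theta-\hat\theta|\le C_2\epsilon,\ \ \hat\beta_d^{(r)\top}(\beta_d^{(r)}-\hat\beta_d^{(r)})=0\text{ for }d\ge2,\ r\le R\bigr\}.
$$

**Corollary 7.** There are $c,C>0$, depending only on $D,R,\kappa$, such that if $\epsilon\le c$, then Assumption 1 holds with fixed $K$, $\eta=C\epsilon$, $\delta\to0$, and $\mathcal K$ a ball of radius at most $C\epsilon$. Theorem 3 therefore applies to every analytic functional of $B$ with bounded $\omega$.

For the squared Frobenius norm of $B$, we have $\omega=O(\epsilon)$. For $\psi=\langle T,B\rangle$, we have $\omega=O(\epsilon\|T\|_{\rm sp}/|\nabla\psi(\theta_0)|)$, where $\|T\|_{\rm sp}$ is the tensor spectral norm. Given the warm start, exact limiting coverage is thus available with $n\asymp p$ and a large but constant signal-to-noise ratio.

## 7 Conclusion

Beyond $p\asymp\sqrt n$, a real distribution cannot in general give valid and rate-optimal inference for all regular functionals. Under Assumption 1 a complex distribution can, and in nonlinear regression it does so up to the limit of root-$n$ inference itself.

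The results need Gaussian errors, analyticity and a correctly specified model. They do not cover sparse models with more identifiable directions than observations, or an overspecified rank. In the regime of Theorem 3 we assume that $\sigma$ is known, and we control the interval length only up to a constant factor. Extending the martingale argument to other error laws is a natural next step.

## Appendix: Technical Details

Let $W_t$ be a Brownian motion in $\mathbb C^n$ whose real and imaginary parts are independent, each with covariance $\sigma^2tI_n$. We construct it so that $W_1=U+\mathrm iU^*$. For holomorphic $f$, Itô's formula has no second-order term:
$$
df(W_t)=\nabla f(W_t)^\top dW_t . \tag{9}
$$
Constants $C$ may change from line to line.

**Lemma 8.** Let $E\subset\mathbb C^p$ be a subspace, let $\mathcal K\ni0$ be bounded, open and convex, and let $\mathcal W\ni0$ be open in $\mathbb C^n$. Let $F(h,w)$ be $E$-valued and holomorphic near $(\overline{\mathcal K}\cap E)\times\mathcal W$, with $F(0,0)=0$. Assume that on this set
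$$
\operatorname{Re}(v^{\mathsf H}\partial_hF\,v)>0\quad(0\ne v\in E),\qquad \|(\partial_hF)^{-1}\partial_wF\|\le L .
$$
Let $\Omega$ be the set of $w\in\mathcal W$ for which $F(\cdot,w)$ has a zero $h(w)\in\mathcal K\cap E$. Then $\Omega$ is open, and $h$ is unique and holomorphic with $\|\nabla h\|\le L$. If $\tau$ is the exit time of $W$ from $\Omega$, then every open convex $\mathcal C\subset\mathcal K$ satisfies
$$
P\{\tau>1,\ h(W_1)\in\mathcal C\}\ge1-2P(L\sigma Z\notin\mathcal C)-P(W\text{ leaves }\mathcal W\text{ by time }1).
$$

*Proof.* Integrating the first condition along a segment gives uniqueness. The implicit function theorem gives the other assertions about $\Omega$ and $h$.

Put $A_t=\nabla h(W_t)\mathbf 1\{t<\tau\}$ and $\xi_t=\int_0^tA_u\,dW_u$. By (9) and localization, $\xi_t=h(W_t)$ for $t<\tau$. We now use a completion argument due to Maurey (see Eldan and Lehec, 2014). With an independent Brownian motion $\tilde W$ of the same type in $\mathbb C^p$, set
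$$
\xi^\pm_t=\xi_t\pm\int_0^t(L^2I-A_uA_u^{\mathsf H})^{1/2}\,d\tilde W_u .
$$
Then $d\xi^\pm(d\xi^\pm)^{\mathsf H}=2L^2\sigma^2I\,dt$ and $d\xi^\pm(d\xi^\pm)^\top=0$. By Lévy's characterization, both $\xi_1^+$ and $\xi_1^-$ have the law of $L\sigma Z$. Since $\xi_1$ is their midpoint, convexity gives
$$
P(\xi_1\notin\mathcal C)\le2P(L\sigma Z\notin\mathcal C).
$$

Suppose that $\xi_1\in\mathcal C$ and that $W$ stays in $\mathcal W$ through time 1. If $\tau\le1$, then $\xi_\tau=\xi_1\in\mathcal K\cap E$, and $F(\xi_\tau,W_\tau)=0$ by continuity. This puts $W_\tau$ in the open set $\Omega$, a contradiction. Hence $\tau>1$ and $h(W_1)=\xi_1\in\mathcal C$. ∎

**Proof for Theorem 2.** Write $\mu=G(\theta_0)$ and $\mathcal W=\{w:\nu(w)<4\eta\}$. Let $E$ be the complex span of the rows of $J$, with orthogonal projection $\Pi_E$, which is a real matrix. For $\theta\in\mathcal D$ and $w\in\mathcal W$, the derivative of $S(\cdot,\mu+w)$ is
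$$
H=\nabla G^\top\nabla G+\sum_j(G_j-\mu_j-w_j)\nabla^2G_j,\qquad\text{so}\qquad\|H-J^\top J\|\le C\eta . \tag{10}
$$

*Existence of a root.* Take $F(h,w)=\Pi_ES(\theta_0+h,\mu+w)$. For small $\eta_0$, (10) gives $\operatorname{Re}(v^{\mathsf H}Hv)\ge|v|^2/(2K^2)$ on $E$, and
$$
\|(\Pi_EH|_E)^{-1}\Pi_E\nabla G^\top-J^+\|\le C\eta. \tag{11}
$$
Lemma 8 therefore applies with $L=2K$, and $\|\nabla h-J^+\|\le C\eta$.

Since $\nu$ is a seminorm, Lévy's reflection inequality applied to the real and imaginary parts of $W$ gives $P\{\sup_{t\le1}\nu(W_t)\ge2\eta\}\le4\delta$. Also $P\{\nu(W_1)\ge2\eta\}\le2\delta$. Define the open set
$$
\mathcal G=\{w\in\Omega:h(w)\in\mathcal K/2,\ \nu(w)<2\eta\}.
$$
Taking $\mathcal C=\mathcal K/2$ in the lemma, we obtain
$$
P(\tau>1,\ W_1\in\mathcal G)\ge1-8\delta. \tag{12}
$$

On $\mathcal D$, the matrix $\nabla G$ is injective on $E$ and has rank at most $\dim E$. Its range is therefore the image of $E$, so $\Pi_ES=0$ implies $S=0$. Thus $\theta_0+h(w)$ solves the full normal equations for every $w\in\Omega$.

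*The algorithm finds the root.* Work on the event in Assumption 1(d), and let $w\in\mathcal W$. By (10), $S(\cdot,\mu+w)$ is strongly monotone on $\mathcal S$ with constant $1/(2K^2)$, and Lipschitz with constant $2K^2$. One projected step therefore multiplies squared distances by at most
$$
1-\gamma/K^2+4\gamma^2K^4\le1-\gamma/(2K^2).
$$
If $w\in\Omega$, some $\Lambda\in\Gamma$ maps $\theta_0+h(w)$ into $\mathcal S$. Since $S(\Lambda\theta,y)=\Lambda^{-\top}S(\theta,y)$, the image is a root, and hence it is the unique fixed point. The value of $\psi$ at the limit is $\psi(\theta_0)+f(w)$, where
$$
f(w)=\psi\{\theta_0+h(w)\}-\psi(\theta_0).
$$

*The remainder.* The ranges of $\nabla h$ and $J^+$ lie in $E$, and $\Pi_E\nabla\psi(\theta_0)=J^\top a$. Hence
$$
\nabla f(0)=a,\qquad|\nabla f-a|\le C(\eta+\omega)|a|\quad\text{on }\Omega. \tag{13}
$$
On $\{\tau>1\}$, formula (9) gives
$$
f(W_1)-a^\top W_1=\int_0^{\tau\wedge1}\{\nabla f(W_t)-a\}^\top dW_t .
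$$
The real and imaginary parts of this integral are continuous martingales with quadratic variation at most $\{C(\eta+\omega)s_0\}^2$. The exponential martingale inequality, a union bound and (12) prove (a).

For (b), take $N=1$ and $t^2=2\log(1/\varepsilon)$. Then (5) fails with probability at most $\pi=9\delta+4\varepsilon^2$. By Markov's inequality, its $P^*$-probability of failure is at most $\sqrt\pi$, except on an event of probability at most $\sqrt\pi$. When (5) holds,
$$
\psi^*=\psi(\theta_0)+a^\top U+a^\top U^*+O(t\varepsilon s_0).
$$
Since $a^\top U^*/s_0$ is standard normal, the uniform bound follows. For the last assertion, take $x=-a^\top U/s_0$ and note that $\Phi(x)$ is uniform. ∎

We record two further facts about this construction.

*Fact A. The map $h$ is $C$-Lipschitz on $\Omega$.* Write $h=h(w)$ and $h'=h(w')$. Strong monotonicity gives $|h-h'|\le C|F(h',w)-F(h',w')|\le C|w-w'|$.

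*Fact B. Let $\varrho=\sigma\Phi^{-1}(1-\delta)$. If $w\in\mathcal G$ and $|v|<\varrho$, then $w+v\in\Omega$.* A point outside an open convex set lies in a half-space disjoint from that set. Assumption 1(c) therefore shows that $\mathcal K/2$ contains the open ball of radius $2K\varrho$, and that $\nu<\eta$ on the real open ball of radius $\varrho$. The segment from $w$ to $w+v$ thus lies in $\mathcal W$. As long as it remains in $\Omega$, the root stays in the closed ball of radius $2K|v|$ about $h(w)$. This ball is a compact subset of $\mathcal K/2+\mathcal K/2=\mathcal K$. By continuity of $F$, the segment has no first point outside $\Omega$.

**Proof for Theorem 3.** Replace $f(w)$ by $f(\sigma w)/s_0$, so that $\sigma=|a|=1$ in what follows. Then $\varrho\to\infty$, and $|\nabla f|\le C$ on $\Omega$ by (13). It suffices to prove the conclusions along subsequences on which the bounded variances below converge.

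*Global extensions.* By Fact A, $f$ is $C$-Lipschitz on $\mathcal G$. Its gradient is $(C/\varrho)$-Lipschitz on $\mathcal G$. For points closer than $\varrho$ this follows from Fact B and the Schwarz lemma, and for other pairs it follows from boundedness.

By Kirszbraun's theorem, $f|_{\mathcal G}$ has a $C$-Lipschitz extension $\tilde f$ to $\mathbb C^n$. Likewise $\nabla f|_{\mathcal G}$ has a $(C/\varrho)$-Lipschitz extension, which we make bounded by projecting onto a ball. Uniqueness of the root shows that $\mathcal G$ is invariant under conjugation and that $f(\bar w)=\overline{f(w)}$. Averaging $\tilde f(w)$ with $\overline{\tilde f(\bar w)}$ gives $\tilde f$ the same symmetry.

Let $V=U^*$, let $V'$ be another independent copy, and define
$$
m=E\{\operatorname{Re}\tilde f(U+\mathrm iV)\mid U\},\qquad A=\operatorname{Re}\tilde f(U+\mathrm iV)-m,\qquad B=\operatorname{Im}\tilde f(U+\mathrm iV).
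$$
Define $A',B'$ in the same way from $V'$. Given $U$, the pairs $(A,B)$ and $(A',B')$ are independent and centered, because $B$ is odd in $V$. Also $A$ is even in $V$. Hence $m,A,B,A',B'$ are uncorrelated. Let $s^2,v_R^2,v_I^2$ be the limiting variances of $m,A,B$.

*Moment identities.* The martingale value $M=\int_0^{\tau\wedge1}\nabla f(W_t)^\top dW_t$ satisfies $EM=0$ and $EM^2=0$, and it has a bounded fourth moment. By (12), $\tilde f(W_1)=M$ with probability tending to one. Gaussian concentration then bounds the fourth moment of $\tilde f(W_1)$ as well. Thus $E\tilde f(W_1)\to0$ and $E\tilde f(W_1)^2\to0$. Taking real parts gives
$$
Em\to0,\qquad v_I^2=s^2+v_R^2. \tag{14}
$$

Next, $a^\top\nabla f(W_t)$ is a bounded local martingale on $[0,\tau)$ that starts at 1. Extend it by its limit at $\tau$. Gaussian integration by parts, optional stopping and (12) give
$$
\operatorname{Cov}(m,a^\top U)=\operatorname{Re}E\{a^\top\nabla f(W_1);\,W_1\in\mathcal G\}+o(1)=1+o(1).
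$$
Hence $s\ge1$. The Gaussian Poincaré inequality gives $s\le C$.

*Joint normality.* We use the method of second-order Poincaré inequalities (Chatterjee, 2009). Let $\varphi(X)$ be a fixed linear combination of the five variables, viewed as a function of the standard Gaussian vector $X=(U,V,V')$. It is $C$-Lipschitz. By the extensions above and (12), $\nabla\varphi$ is within $O(\sqrt\delta)$ in $L^2$ of a bounded vector field $u$ with Lipschitz constant $O(1/\varrho)$. For the term $m$, this field is obtained by conditional expectation.

Let $X'$ be an independent copy of $X$. The Gaussian covariance identity states that, for smooth Lipschitz $\phi$,
$$
\operatorname{Cov}\{\varphi,\phi(\varphi)\}=E\{\phi'(\varphi)T\},\qquad T=\int_0^1\nabla\varphi(X)^\top\nabla\varphi\bigl(rX+\sqrt{1-r^2}X'\bigr)\,dr .
$$
In particular, $ET=\operatorname{Var}\varphi$. Replacing $\nabla\varphi$ by $u$ changes $T$ by $O(\sqrt\delta)$ in $L^1$, and produces an $O(1/\varrho)$-Lipschitz function of $(X,X')$. By the Poincaré inequality, $E|T-ET|\to0$.

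Taking $\phi(x)=e^{\mathrm itx}$, we find that the characteristic function $\chi$ of $\varphi-E\varphi$ satisfies
$$
\chi'(t)=-t\operatorname{Var}(\varphi)\chi(t)+o(1)
$$
locally uniformly in $t$. So $\varphi$ has a normal limit. By the Cramér–Wold device, $m,A,B,A',B'$ converge jointly to independent centered normal variables.

*Conclusion.* For bounded continuous $\phi$, the conditional expectation $E\{\phi(A,B)\mid U\}$ has variance $\operatorname{Cov}\{\phi(A,B),\phi(A',B')\}\to0$. The conditional law of $(A,B)$ therefore converges weakly in probability to $N(0,v_R^2)\otimes N(0,v_I^2)$.

With probability at least $1-9\delta$, we have $\psi(\theta^*)=\psi(\theta_0)+m+A+\mathrm iB$. Conditional medians and quartiles converge, also when $v_R=0$. By (14),
$$
\hat m-\psi(\theta_0)=m+o_P(1),\qquad \hat s^2\xrightarrow{P}v_I^2-v_R^2=s^2 .
$$
This proves the first two claims. Finally, the conditional law of $\psi^*-\psi(\theta_0)-m$ tends to $N(0,s^2+2v_R^2)$, whose variance is at least $s^2$. This proves the claim about percentile intervals. ∎

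**Proof for Theorem 4.** Take $U^*=\sigma Z^*$. With probability tending to one, the event in Assumption 1(d) occurs and $U+\mathrm itZ^*\in\mathcal W$ for all $0\le t\le3\sigma$.

For $w\in\mathcal W$, the fixed point $\theta_w$ of the iteration satisfies $\operatorname{Re}\{(\theta-\theta_w)^{\mathsf H}S(\theta_w,\mu+w)\}\ge0$ for all $\theta\in\mathcal S$. Adding these inequalities for $w$ and $w'$, and using strong monotonicity, gives
$$
|\theta_w-\theta_{w'}|\le C|\nabla G(\theta_{w'})^\top(w-w')|\le C\{|J^\top(w-w')|+\eta|w-w'|\}.
$$
At $w=0$ the fitted value is $\mu$. With probability tending to one, $|J^\top U|/\sigma$ and $|J^\top Z^*|$ are at most $K(\sqrt p+n^{1/4})$. Also, $|U|/\sigma$ and $|Z^*|$ equal $\sqrt n\{1+o_P(1)\}$.

It follows that $e(t)=G(\theta^*(t))-\mu$ is bounded by $\zeta\sigma\sqrt n$ and is $\zeta\sqrt n$-Lipschitz on $[0,3\sigma]$. Here $\zeta$ can be made as small as we wish by the choice of $c$. In particular, $3\sigma/4\le\hat\sigma\le3\sigma/2$. The Lipschitz function $Q(t)=\operatorname{Re}\{r(t)^\top r(t)\}$ satisfies
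$$
Q'(t)=-2t|Z^*|^2+O(\zeta\sigma n)\le-\sigma n/2\quad\text{for a.e. }t\in[3\sigma/8,3\sigma]. \tag{15}
$$

Put $\rho(w)=\mu+w-G\{\theta_0+h(w)\}$ on $\Omega$. The function $\rho^\top\rho$ is holomorphic and vanishes at 0. By Fact A, its gradient has norm at most $C|w|$. Formula (9) and the Itô isometry bound the second moment of its value stopped at $\tau\wedge1$ by $Cn\sigma^4$. Hence $Q(\sigma)=O_P(\sigma^2\sqrt n)$. Together with (15), this gives a unique solution of (4), with $\sigma^*-\sigma=O_P(\sigma/\sqrt n)$.

The point $w^*=U+\mathrm i\sigma^*Z^*$ satisfies $|w^*-W_1|=O_P(\sigma)=o_P(\varrho)$. By Fact B, the segment joining the two points lies in $\Omega$ with probability tending to one. By (13),
$$
f(w^*)-f(W_1)=\mathrm i(\sigma^*-\sigma)a^\top Z^*+O_P\{(\eta+\omega)s_0\}=o_P(s_0).
$$
Theorem 2(a) now gives the expansion. Coverage and length follow as in Theorem 2(b). ∎

**Proof for Corollary 5.** Take
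$$
\mathcal K=\{h:\|Xh\|_\infty<\epsilon\},\qquad\mathcal D=\theta_0+3\overline{\mathcal K}.
$$
For small $c$, all indices of points of $\mathcal D$ lie in $\mathcal R$, and $\epsilon<\epsilon_0$. Since $J=\operatorname{diag}\{g'(x_j^\top\theta_0)\}X$, Assumption 1(a) holds with a fixed $K$. For any given constant $L'$, a union bound gives $P(L'\sigma Z\notin\mathcal K)\le1/n$ once $C_1$ is large.

Apply Lemma 8 with $E=\mathbb C^p$, $\mathcal W=\mathbb C^n$ and
$$
F(h,w)=X^\top\{g(X\theta_0+Xh)-g(X\theta_0)-w\}.
$$
Its hypotheses hold with $L=1/c_g$. So (6) has a root in $\theta_0+\mathcal K$ with probability at least $1-2/n$. The map in (6) is strongly monotone and Lipschitz on the constraint set, so the projected iteration finds this root. Its real part also lies in $\theta_0+\mathcal K$. This proves Assumption 1(d).

We have $\nabla^2G_j=g''(x_j^\top\theta)x_jx_j^\top$, and $\|\sum_jd_jx_jx_j^\top\|\le\|\sum_j|d_j|x_jx_j^\top\|$ for complex $d_j$. Hence $\nu(w)\le C\|w\|_\infty$, and Assumption 1(b) holds with $\eta=C\epsilon$. Moreover,
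$$
\nu(U)\le\Bigl\|\sum_jU_jg''(x_j^\top\theta_0)x_jx_j^\top\Bigr\|+C\epsilon\Bigl\{\sigma+\Bigl\|\sum_j(|U_j|-E|U_j|)x_jx_j^\top\Bigr\|\Bigr\}.
$$
Both sums have independent centered sub-Gaussian coefficients, and $\|\sum_j(x_jx_j^\top)^2\|\le\ell$. The matrix series inequality (Tropp, 2012) bounds the probability that either norm exceeds $t$ by $4p\exp\{-t^2/(C\ell)\}$. Thus Assumption 1(c) holds with $\eta=C\epsilon$ and $\delta=O(1/n)$.

For a regular functional, the Schwarz lemma along complex lines through $\theta_0$ gives $\omega\le2KL\epsilon/\epsilon_0$, where $L$ is the constant in the definition of regularity. Theorems 2 and 3 complete the proof. ∎

**Proof for Theorem 6.** (a) Under $\beta=0$,
$$
\frac kp\sum_j\bigl(e^{\tilde\beta_j}-1-\tilde\beta_j\bigr)=k\{\psi_2(\tilde\beta)-1-\psi_1(\tilde\beta)\}=O_P\bigl(\sqrt{k/p}\bigr)=o_P(1).
$$
Every summand is nonnegative, and it is at least $1/(8k)$ when $\tilde\beta_j\ge k^{-1/2}/2$. The fraction of such indices therefore tends to zero in probability, and hence in mean. Choose $j=j_n$ with $P_0(\tilde\beta_j\ge k^{-1/2}/2)\to0$.

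The likelihood ratio of $\beta=k^{-1/2}e_j$ to $\beta=0$ has second moment $\exp\{k(e^{1/\sqrt k}-1)^2\}\le e^3$. So the same probability tends to zero under this alternative. By Markov's inequality, each fixed conditional quantile of $\tilde\beta_j$ is then at most $\beta_j/2$ with probability tending to one.

(b) We match moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Put $q=\lceil(\log p)/10\rceil$ and $u_l=l/q-1/2$ for $0\le l\le q$. Let $\pi_+$ and $\pi_-$ give mass $2^{1-q}\binom ql$ to $u_l$ for even and odd $l$, respectively. Under either prior, draw the values $e^{\beta_j}-1$ independently. Then $\beta\in[-1,1]^p$.

Integration against $\pi_+-\pi_-$ is a $q$th finite difference. The two priors therefore share their moments of order below $q$. By the mean value formula for finite differences, their means of $\log(1+u)$ differ by at least
$$
2^{1-q}q^{-q}(q-1)!\,(2/3)^q\ge(2/q)(3e)^{-q}\ge p^{-0.22}
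$$
for large $p$.

The sufficient statistic of one group is $N(\sqrt k\,u,1)$. Expand the two mixture densities in Hermite polynomials and apply the Cauchy–Schwarz inequality. Their total variation distance $d$ satisfies
$$
d^2\le\frac14\sum_{r\ge q}\frac{k^r(E_+u^r-E_-u^r)^2}{r!}\le\sum_{r\ge q}\frac{(k/4)^r}{r!}\le e^{k/4}\Bigl(\frac{ek}{4q}\Bigr)^q\le p^{-4}
$$
if $c_0$ is small. The two laws of the full data are thus within $1/p$ in total variation.

Under each prior, $\psi_1$ is within $p^{-0.4}$ of its prior mean with probability tending to one. Under $\pi_+$, a valid interval therefore comes within $p^{-0.4}$ of both prior means with probability at least $1-2\alpha-o(1)$. Its length is then at least $p^{-0.22}/2>n^{-1/4}$ for large $p$. The same probability bound holds at some $\beta$ in the support of the prior. ∎

**Proof for Corollary 7.** Relabellings and sign changes are orthogonal maps that commute with the algorithm, so we may assume $|\hat\theta-\theta_0|\le\epsilon$. Let $\Gamma$ consist of the rescalings $\beta_d^{(r)}\mapsto t_{dr}\beta_d^{(r)}$ with $\prod_dt_{dr}=1$. Let $\mathcal N$ be the tangent space to the orbit of $\theta_0$. Its elements have components $z_{dr}\beta_d^{(r)}$ with $\sum_dz_{dr}=0$.

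In each mode, a change of basis with bounded condition number turns the true factors into $e_1,\dots,e_R$. In these coordinates,
$$
\nabla B(\theta_0)h=\sum_{r,d}e_r\circ\cdots\circ h_d^{(r)}\circ\cdots\circ e_r .
$$
Since $D\ge3$, the coordinates $(h_d^{(r)})_j$ with $j\ne r$ occupy distinct entries of this tensor. The entry $(r,\dots,r)$ equals $\sum_d(h_d^{(r)})_r$. The tensor has multilinear rank at most $(2R,\dots,2R)$, so (8) gives $|Jh|\asymp\operatorname{dist}(h,\mathcal N)$. Near $\theta_0$, the kernel of $\nabla G$ contains an orbit tangent space of dimension $(D-1)R=\dim\mathcal N$. This proves Assumption 1(a).

Let $h$ be a difference of two points of $\mathcal S$. Write $h=h_{\mathcal N}+h_\perp$ orthogonally, where $h_{\mathcal N}\in\mathcal N$ has coefficients $z_{dr}$. The linear constraints defining $\mathcal S$ give $|z_{dr}|\le C|h_\perp|$ for $d\ge2$, and hence also for $d=1$. Thus $|h|\le C|Jh|$, which fixes $K$.

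Let $\mathcal K$ be the open ball of radius $8K\epsilon$. It contains $4K\sigma Z/\sqrt n$ with probability tending to one. For $\theta\in\theta_0+\mathcal K$ and $d\ge2$, put
$$
t_{dr}=\frac{\hat\beta_d^{(r)\top}\hat\beta_d^{(r)}}{\hat\beta_d^{(r)\top}\beta_d^{(r)}}=1+O(\epsilon),
$$
and choose $t_{1r}$ so that the product is one. This rescaling maps $\theta$ into $\mathcal S$ when $C_2$ is large. Taking $\mathcal D$ to be a closed ball about $\theta_0$ whose radius is a large multiple of $\epsilon$ proves Assumption 1(d).

Let $\mathcal XT=n^{-1/2}(\langle X_j,T\rangle)_{j\le n}$. For $\theta\in\mathcal D$ and unit vectors $u,v$, the tensor $\nabla^2B(\theta)[u,v]$ is a combination of boundedly many real unit rank-one tensors, with bounded complex coefficients. By (8),
$$
\|\nabla G(\theta)-J\|\le C\epsilon,\qquad\nu(w)\le C\sup_T|w^\top\mathcal XT|\le C|w|,
$$
where $T$ ranges over real unit rank-one tensors. This proves Assumption 1(b).

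Finally, when $w$ is the rescaled noise, each $w^\top\mathcal XT$ is normal with variance at most $2\sigma^2/n$. By multilinearity, the supremum is at most twice the maximum over $1/(2D)$-nets of the $D$ unit spheres. The product of these nets has at most $e^{Cp}$ points. The supremum is therefore at most $C\sigma\sqrt{p/n}\le C\epsilon$ with probability at least $1-e^{-p}$. This proves Assumption 1(c). ∎
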